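# Noether Without Generators: Short Proofs of the Conservation Laws of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Głuch and Urbanke showed that symmetries of a neural network constrain its training path under gradient flow and under dynamics with momentum. We reprove their results with a few lines for each symmetry. For the activation functions, we move a factor from one side of the activation to the other and differentiate both sides. No Lagrangian, inverse matrix, Lie algebra or trace lemma is needed.

The largest saving concerns time symmetry and the Neural Tangent Kernel. Residual and velocity together solve a skew-symmetric linear system, so the comparison with kernel regression takes one differentiation. This replaces a conditional sketch by a proof. We also obtain the imbalance bound for Nesterov's flow that Głuch and Urbanke left open.

## 1 Introduction

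Gradient flow keeps adjacent layers of a network balanced. Arora, Cohen and Hazan [2] proved this for linear networks, and Du, Hu and Lee [3] for homogeneous activations, by writing out the gradient. Arjevani and Field [4] and Kunin et al. [5] derived it from symmetry: the gradient of an invariant loss is orthogonal to the generator of the symmetry. This method was developed further for momentum [6, 8], equivariant activations [7] and nonsmooth losses [9]. Recent work determines complete lists of conservation laws [8, 10, 11].

A second line of work compares a wide network with its linearization, which is described by the Neural Tangent Kernel (NTK) [12, 13, 14]. For second-order flows, Bu, Xu and Chen [15] differentiate the predictions twice, drop a Hessian term, and control the motion of each neuron.

**Symmetries.** Głuch and Urbanke [1] connect these two lines. Their paper has no numbered theorem. Its main result is the list announced in its abstract: the laws that follow from homogeneous activations, linear activations, symmetric data and time invariance. We collect that list as Theorem 1.

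Their first three derivations construct a group action, compute its generator and pair it with the equation of motion. Two of them then need a lemma to remove a trace. The fourth ends in a sketch that assumes a velocity bound for every individual weight. The sketch also takes the Hessian of a ReLU network to be zero. This fails as soon as two layers are trained, since $f=v\max(0,ux)$ has $\partial_u\partial_v f=x$ wherever $ux>0$.

**Our contribution.** The proof of Theorem 1 is simpler in three respects.

1. *The kernel limit.* We differentiate the predictions only once. The Hessian and the per-weight bound then never appear, and no Grönwall or bootstrap argument replaces them. Energy conservation is the only a priori estimate. The skew-symmetric form we use is familiar from wave equations, but we have not seen it applied to this problem.
2. *The balance laws.* We write each symmetry as an equality of two functions whose derivatives are the two sides of the law. This avoids both the generators of [1, 5, 7] and the gradient formulas of [2, 3]. One equality covers ReLU, powers, Swish and biases. The equivariance behind it is known [1, 7], so the saving is in the steps that follow it.
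3. *The imbalance bound.* We integrate before taking absolute values. The argument in [1] differentiates a sum of absolute values twice, which is not justified where a term changes sign. Our computation covers Newtonian and Nesterov dynamics at once.

Some parts are not improved. The two abstract principles in Section 2 already have proofs of a few lines, which we reproduce. The rotation argument is the usual one, restricted to coordinate planes. For a fully linear network, the explicit gradient formula [2, 11] gives a proof as short as ours.

Sections 4–7 contain the whole proof of Theorem 1. The appendices supply two things that [1] does not prove: the treatment of ReLU kinks, and the stability of the Jacobian at large width.

## 2 Symmetry and Conservation: The Two General Principles

The framework of [1] rests on the following statements. We include them for completeness and do not use them later. The proof of (i) is that of [1, 5], and the proof of (ii) is Noether's [16].

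**Proposition 1.**

(i) *Let $L$ be differentiable at $w$, and let $E=-\nabla L(w)$. If $L$ is constant along a curve $w+\epsilon\xi+o(\epsilon)$, then $\langle E,\xi\rangle=0$.*

(ii) *Let $\mathcal L(t,x,\dot x)$ and $x(t)$ be $C^2$. Put $P=\partial\mathcal L/\partial\dot x$, and assume $\dot P=\partial\mathcal L/\partial x$. Suppose that a smooth transformation $t'=t+\epsilon\tau(t,x)+O(\epsilon^2)$, $x'=x+\epsilon\xi(t,x)+O(\epsilon^2)$ satisfies*
$$\mathcal L\Big(t',x',\frac{dx'}{dt'}\Big)\frac{dt'}{dt}=\mathcal L(t,x,\dot x)+O(\epsilon^2).$$
*Then $\mathcal L\tau+\langle P,\xi-\tau\dot x\rangle$ is constant along $x(t)$.*

*Proof.* Part (i) is the chain rule. For (ii), put $\eta=\xi-\tau\dot x$. At $\epsilon=0$, the $\epsilon$-derivative of $(t',x',dx'/dt')$ is $(\tau,\xi,\dot\xi-\dot\tau\dot x)=\tau(1,\dot x,\ddot x)+(0,\eta,\dot\eta)$. Differentiating the hypothesis therefore gives
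$$0=\tau\frac{d\mathcal L}{dt}+\langle\dot P,\eta\rangle+\langle P,\dot\eta\rangle+\mathcal L\dot\tau=\frac{d}{dt}\big(\mathcal L\tau+\langle P,\eta\rangle\big).\qquad\square$$

## 3 Networks, Dynamics and the Main Theorem

**Networks.** A network computes $f_w(x)=a^{(K)}$ by
$$a^{(0)}=x,\qquad z^{(h)}=W^{(h)}a^{(h-1)}+b^{(h)},\qquad a^{(h)}=\sigma_h(z^{(h)}).$$
Biases are optional, and activations act coordinatewise. The vector $w\in\mathbb R^m$ lists all trainable parameters. The loss $L(w)$ is any function of $f_w$. When we display only some arguments of $L$, the others are held fixed. Unmarked norms are Euclidean for vectors and operator norms for matrices.

For a hidden layer $h$, put $U=[W^{(h)}\ b^{(h)}]$ and $V=W^{(h+1)}$. Each neuron of this layer has an incoming row $u$ of $U$, an outgoing column $v$ of $V$, and possibly a trainable activation parameter $\beta$. We say that the neuron has *degree* $p>0$ if
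$$\sigma(\lambda z;\beta)=\lambda^p\sigma(z;\lambda\beta)\qquad\text{for all }\lambda>0.\tag{1}$$
If there is no parameter $\beta$, it is omitted here, as are all terms containing it below. ReLU, LeakyReLU and Swish, $\sigma(z;\beta)=z/(1+e^{-\beta z})$, have degree $1$. The activations $z^p$ and $\max(0,z)^p$ have degree $p$. The *imbalances* of the neuron and of the layer are
$$q(w)=\|u\|^2-p\|v\|^2-\beta^2,\qquad B(w)=UU^T-V^TV.$$

**Dynamics.** We consider
$$\mathcal Dw=-\nabla L(w),\qquad \mathcal D=\kappa_2(t)\frac{d^2}{dt^2}+\kappa_1(t)\frac{d}{dt}.\tag{2}$$
Gradient Flow (GF) is the case $(\kappa_2,\kappa_1)=(0,1)$. The case
$$\ddot w+\frac{\gamma}{t}\,\dot w=-\nabla L(w),\qquad\gamma\ge0,\tag{3}$$
contains Newtonian Dynamics (ND, $\gamma=0$) and Nesterov's Accelerated Gradient Flow (NAGF, $\gamma=3$).

A *solution* is a $C^1$ curve on $[0,T]$ that satisfies (2) for $t>0$, with $L$ differentiable at each of its points. Appendix A treats curves that meet kinks. We write $\Delta=L(w(0))-\inf L$, and assume that it is finite in the bounds that contain it.

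**Theorem 1.** *Every solution of (2) has the following properties.*

**(a) Homogeneity.** *At each hidden neuron of degree $p$,*
$$\langle u,\mathcal Du\rangle=p\langle v,\mathcal Dv\rangle+\beta\,\mathcal D\beta,\qquad \mathcal D[q(w)]=2\kappa_2\,q(\dot w).$$

**(b) Linearity.** *At each hidden layer with activation $z\mapsto cz$,*
$$(\mathcal DU)U^T=V^T\mathcal DV,\qquad \mathcal D[B(w)]=2\kappa_2\,B(\dot w).$$

**(c) Data symmetry.** *Let $W=W^{(1)}$, and suppose that $L(WQ)=L(W)$ for every rotation $Q$. Then $W^T\mathcal DW$ is symmetric, and $\Omega=\dot W^TW-W^T\dot W$ satisfies $\kappa_2\dot\Omega+\kappa_1\Omega=0$.*

**(d) Energy.** *Under (3), $\frac12\|\dot w\|^2+L(w)$ is non-increasing, and under ND it is constant. If $\dot w(0)=0$, then $\|\dot w\|^2\le2\Delta$ and*
$$\sum\big|q(w(t))-q(w(0))\big|\le\frac{2(1+\bar p)}{1+\gamma}\,\Delta t^2.\tag{4}$$
*The sum runs over all hidden neurons that have a degree, and $\bar p$ is the largest degree. Under GF, $\|w(t)-w(0)\|^2\le t\Delta$.*

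**(e) Kernel.** *Let $F(w)$ be the vector of predictions on a finite training set, $r=F(w)-y$ the residual, and $L=\frac12\|r\|^2$. Run ND with $\dot w(0)=0$. Suppose that the Jacobian $J(t)=F'(w(t))$ exists and stays within distance $\epsilon$ of a fixed matrix $J_0$. Then, with $H=J_0J_0^T$,*
$$\big\|r(t)-\cos(t\sqrt H)\,r(0)\big\|\le\epsilon\,t\,\|r(0)\|.$$

Parts (a)–(c) give all entries of Tables 2–5 of [1], up to evident misprints there. They assume nothing about the other layers. Part (d) contains the bounds of [1, Sections 4.1 and 7]. Part (e) is a quantitative form of the kernel equation sketched in [1, Section 7].

## 4 Homogeneity Leads To Balanced Neurons

**Symmetry.** With $a=(a^{(h-1)},1)$, the neuron contributes $v\,\sigma(\langle u,a\rangle;\beta)$ to the next layer. By (1),
$$L(\lambda u,\ v,\ \beta)=L(u,\ \lambda^pv,\ \lambda\beta).$$

**Conserved Quantity.** Differentiate at $\lambda=1$:
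$$\langle u,\nabla_uL\rangle=p\langle v,\nabla_vL\rangle+\beta\,\partial_\beta L.\tag{5}$$
By (2), this is the first identity in (a). The second follows by applying the product rule
$$\mathcal D(XY)=(\mathcal DX)Y+X(\mathcal DY)+2\kappa_2\dot X\dot Y\tag{6}$$
to each square in $q$. $\square$

**Implications.** Under GF, each $q$ is constant. Summing over a layer shows that
$$\|W^{(h)}\|_F^2+\|b^{(h)}\|^2-p\|W^{(h+1)}\|_F^2-\|\beta^{(h)}\|^2$$
is constant. The relations of [1] between distant layers follow by telescoping.

## 5 Linearity Leads To Balanced Layers

**Symmetry.** Every square matrix $S$ commutes with $z\mapsto cz$, so
$$L(SU,\ V)=L(U,\ VS).$$

**Conserved Quantity.** Take the gradient in $S$ at $S=I$:
$$(\nabla_UL)\,U^T=V^T\,\nabla_VL.\tag{7}$$
By (2), this is the first identity in (b). Adding its transpose and using (6) gives the second. $\square$

**Implications.** Under GF, $UU^T-V^TV$ is constant. Under ND, its second derivative is $2(\dot U\dot U^T-\dot V^T\dot V)$.

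## 6 Symmetric Data Lead To Angular Momentum

**Symmetry.** Replacing $W$ by $WQ$ has the same effect as replacing each input $x$ by $Qx$. Hence $L(WQ)=L(W)$ if the data are invariant under $(x,y)\mapsto(Qx,y)$. Here the data should be read as a distribution, since in dimension at least two a nonzero input has an infinite orbit.

**Conserved Quantity.** The gradient of $S\mapsto L(WS)$ at $I$ is $W^T\nabla_WL$. This function is constant on the rotations of the $(j,k)$ coordinate plane, whose tangent at $I$ is $e_je_k^T-e_ke_j^T$. Thus
$$(W^T\nabla_WL)_{jk}=(W^T\nabla_WL)_{kj}.\tag{8}$$
By (2), $W^T\mathcal DW$ is symmetric. Hence $\kappa_2\dot\Omega+\kappa_1\Omega=(\mathcal DW)^TW-W^T\mathcal DW=0$, which proves (c). $\square$

**Implications.** The angular momentum $\Omega$ vanishes under GF and is constant under ND. Under NAGF, $t^3\Omega$ is constant.

## 7 Time Symmetry Leads To Kernel Regression

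### 7.1 Energy

**Symmetry.** The loss has no explicit dependence on time, so $\frac{d}{dt}L(w)=\langle\nabla L,\dot w\rangle$.

**Conserved Quantity.** Under (3), it follows that
$$\frac{d}{dt}\Big(\frac12\|\dot w\|^2+L(w)\Big)=-\frac\gamma t\|\dot w\|^2.$$
This gives the claims about the energy, and $\|\dot w\|^2\le2\Delta$ when $\dot w(0)=0$.

For (4), write the second identity in (a) as $\frac{d}{dt}\big(t^\gamma\frac{d}{dt}q(w)\big)=2t^\gamma q(\dot w)$. A weight enters at most one neuron and leaves at most one, while a bias or a $\beta$ belongs to a single neuron. Therefore $\sum|q(\dot w)|\le(1+\bar p)\|\dot w\|^2\le2(1+\bar p)\Delta$. Since $\frac{d}{dt}q(w)$ vanishes at $t=0$,
$$\sum\Big|\frac{d}{dt}q(w)\Big|\le\frac{2}{t^\gamma}\int_0^ts^\gamma\sum|q(\dot w(s))|\,ds\le\frac{4(1+\bar p)}{1+\gamma}\,\Delta t.$$
One more integration gives (4).

Under GF, $\int_0^t\|\dot w\|^2=L(w(0))-L(w(t))\le\Delta$, and Cauchy–Schwarz completes the proof of (d). $\square$

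**Implications.** For ReLU, the right side of (4) is $4\Delta t^2$ under ND. By the triangle inequality, this implies the layerwise bound of [1]. Under NAGF the right side is $\Delta t^2$, which answers the question in [1, Section 4.1].

Cauchy–Schwarz also gives the averaged bounds of [1]. We have $\frac1m\sum_i|\dot w_i|\le\sqrt{2\Delta/m}$ under ND and NAGF started at rest, and $\frac1m\sum_i|w_i(t)-w_i(0)|\le\sqrt{t\Delta/m}$ under GF.

### 7.2 Quadratic loss

**Conserved Quantity.** In the setting of (e), $\dot r=J\dot w$ and $\ddot w=-J^Tr$. The vector $\zeta=(r,\dot w)$ therefore solves
$$\dot\zeta=A\zeta,\qquad A=\begin{pmatrix}0&J\\-J^T&0\end{pmatrix}.$$
The matrix $A$ is skew-symmetric, so $\|\zeta(t)\|=\|r(0)\|$. This is conservation of energy again.

Define $A_0$ in the same way from $J_0$. Then $e^{tA_0}$ is orthogonal and $\|A-A_0\|=\|J-J_0\|\le\epsilon$, so
$$\Big\|\frac{d}{dt}\big(e^{-tA_0}\zeta\big)\Big\|=\|(A-A_0)\zeta\|\le\epsilon\|r(0)\|.$$
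Hence $\|\zeta(t)-e^{tA_0}\zeta(0)\|\le\epsilon t\|r(0)\|$. Now $A_0^2=-\operatorname{diag}(H,J_0^TJ_0)$, and odd powers of $A_0$ have zero diagonal blocks. So the first block of $e^{tA_0}(r(0),0)$ is $\cos(t\sqrt H)r(0)$. This proves (e), and with it Theorem 1. $\square$

**Implications.** The function $\bar f(t)=y+\cos(t\sqrt H)r(0)$ solves $\ddot{\bar f}=-H(\bar f-y)$ from rest. This is kernel regression trained by ND. (The equation is printed with the opposite sign in [1].)

Part (e) involves neither the architecture nor the law of the initial weights. For wide ReLU networks it has the following consequence, where $O_P$ denotes a bound in probability as $d\to\infty$.

**Corollary 1.** *Fix the depth $K\ge2$, the training set and $T$. Take a network without biases, with hidden width $d$, hidden activations $d^{-1/2}\max(0,z)$ and a linear scalar output. Draw the initial weights independently from a fixed symmetric sub-Gaussian law with variance one and bounded density. Let $J_0$ be the initial Jacobian, computed with $\mathrm{ReLU}'(0)=0$. Then every solution of ND for the quadratic loss that starts at rest, including those of Appendix A, satisfies*
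$$\sup_{t\le T}\big\|r(t)-\cos(t\sqrt H)\,r(0)\big\|=O_P\big(d^{-1/6}\sqrt{\log d}\big).$$

*Proof.* By (d), the path stays within distance $R=T\|r(0)\|$ of $w(0)$. Lemma 2 shows that $R=O_P(1)$, and that (e) applies with $\epsilon=O_P(d^{-1/6}\sqrt{\log d})$. $\square$

The factor $d^{-1/2}$ is the usual NTK scaling [12]. The sketch in [1] does not specify a class of i.i.d. initializations. Ours includes the Gaussian and uniform laws.

## 8 Conclusions

Each law of [1] comes from differentiating one equality, and each bound comes from the energy. For the quadratic loss, ND rotates the vector formed by residual and velocity. Freezing the Jacobian in this rotation gives the kernel dynamics.

**Individual weights.** The bound $\max_i|\dot w_i|=O(m^{-1/2})$ asked for in [1] is not needed for the kernel limit, and we do not prove it.

**Bounded weights.** Here, as in [1], the laws control differences of squared norms. They do not by themselves bound the norms uniformly in time.

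## Appendix A. Paths That Meet Kinks

For locally Lipschitz $L$, the Clarke subdifferential $\partial L(w)$ is the convex hull of the limits of $\nabla L(w_k)$, where $w_k\to w$ through points of differentiability. A *generalized solution* satisfies $-\mathcal Dw\in\partial L(w)$ almost everywhere. Here $w$ is absolutely continuous, and so is $\dot w$ in the second-order case.

Identities (5), (7) and (8) are linear in the gradient and jointly continuous in the point and the gradient. They therefore hold for every element of $\partial L(w)$. So (a)–(c) hold almost everywhere along generalized solutions. Josz [9] proves such orthogonality relations in much greater generality.

Parts (d) and (e) also need a chain rule along the path. It can be obtained from stratification theory [17], but two standard observations suffice here. One concerns derivatives on a zero set, as in [18]. The other describes Clarke gradients by active pieces [19].

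Assume that the training set is finite, that $L=\ell\circ F$ with $\ell\in C^1$, and that each activation is $C^1$, ReLU or LeakyReLU, up to a constant factor. A *pattern* $\pi$ chooses one of the two linear branches for each (Leaky)ReLU neuron and each input. These choices define a $C^1$ map $F_\pi$.

Call $\pi$ *active* at $w$ if every chosen branch agrees with the true activation at the true pre-activation. There are finitely many patterns, and some pattern is active at each point. Each $\pi$ is active on a closed set, on which $F=F_\pi$.

**Lemma 1.** *Let $w(t)$ be absolutely continuous. For almost every $t$ and every $g\in\partial L(w(t))$, some convex combination $J$ of the matrices $F_\pi'(w(t))$, with $\pi$ active, satisfies*
$$g=J^T\nabla\ell(F(w)),\qquad\frac{d}{dt}F(w)=J\dot w.$$
*In particular, $\frac{d}{dt}L(w)=\langle g,\dot w\rangle$.*

*Proof.* The function $(F-F_\pi)(w(t))$ is absolutely continuous. A zero at which it has a nonzero derivative is isolated, so there are only countably many such zeros. Hence, for almost every $t$, we have $\frac{d}{dt}F(w)=F_\pi'(w)\dot w$ for all active $\pi$.

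Put $L_\pi=\ell\circ F_\pi$, and let $L$ be differentiable at a point $w$. For any direction $e$, some $\pi$ is active at $w+e/k$ for infinitely many integers $k$. This $\pi$ is active at $w$, and $\langle\nabla L(w)-\nabla L_\pi(w),e\rangle=0$. Finitely many proper subspaces cannot cover $\mathbb R^m$, so $\nabla L(w)=\nabla L_\pi(w)$ for some active $\pi$.

At an arbitrary point, every limit of gradients has the same form, as one sees by passing to a subsequence with constant $\pi$. Taking convex combinations finishes the proof. $\square$

The proofs in Section 7 now apply almost everywhere, with the $J$ of Lemma 1 in (e). All functions differentiated there are absolutely continuous, so the integrations remain valid.

## Appendix B. The Jacobian of a Wide Network

The next estimate concerns only the initialization. Its proof is the standard count of changed ReLU signs; see [20]. For the law in Corollary 1 we use three facts, with constants depending only on that law. Here $\omega$ is a vector of independent entries and $e$ is a fixed unit vector.

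- An $i\times j$ matrix of independent entries has norm $O_P(\sqrt i+\sqrt j)$ [21, Theorem 4.4.5].
- $\Pr(|\langle\omega,e\rangle|>s)\le2\exp(-cs^2)$ [21, Theorem 2.6.3].
- The density of $\langle\omega,e\rangle$ is bounded by a constant [22, Theorem 1.2].

For Gaussian weights, the last two facts are immediate.

**Lemma 2.** *In the setting of Corollary 1, $F(w(0))=O_P(1)$. If $R=O_P(1)$, then*
$$\|F_\pi'(w)-J_0\|=O_P\big(d^{-1/6}\sqrt{\log d}\big),$$
*uniformly over $\|w-w(0)\|\le R$ and over the patterns $\pi$ active at $w$.*

*Proof.* It suffices to treat one input $x\ne0$, since for $x=0$ the output and all its gradients vanish. A subscript $0$ marks initial values. All bounds are in probability and uniform in $w$ and $\pi$.

*Forward pass.* We have $\|W^{(h)}\|=O(\sqrt d)$ for all $h$. For $h<K$, induction gives $\|a^{(h)}\|=O(1)$ and
$$\sqrt d\,\|a^{(h)}-a_0^{(h)}\|\le\|z^{(h)}-z_0^{(h)}\|\le R\|a^{(h-1)}\|+\|W_0^{(h)}\|\,\|a^{(h-1)}-a_0^{(h-1)}\|=O(1).$$
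Given the earlier layers, the initial output is centered with variance $\|a_0^{(K-1)}\|^2$. This proves the first claim.

*Signs.* Let $h<K$. Given the earlier layers, $\|a_0^{(h)}\|^2$ has mean $\frac12\|a_0^{(h-1)}\|^2$ and variance at most $C\|a_0^{(h-1)}\|^4/d$. It therefore tends to $2^{-h}\|x\|^2>0$ in probability.

By the density bound and Markov's inequality, $O(d^{2/3})$ coordinates of $z_0^{(h)}$ have modulus at most $d^{-1/3}$. By the forward estimate, $O(d^{2/3})$ coordinates move by more than $d^{-1/3}$. So the diagonal $0/1$ matrix $\Lambda^{(h)}$ of branches chosen by $\pi$ differs from $\Lambda_0^{(h)}$ in $O(d^{2/3})$ entries.

*Backward pass.* The gradient of the output in $W^{(h)}$ is $\delta^{(h)}(a^{(h-1)})^T$, where
$$\delta^{(K)}=1,\qquad c^{(h)}=d^{-1/2}(W^{(h+1)})^T\delta^{(h+1)},\qquad\delta^{(h)}=\Lambda^{(h)}c^{(h)}.$$
Thus $\|\delta^{(h)}\|=O(1)$. Unrolling the recursion gives $c_0^{(h)}=d^{-1/2}M(W_0^{(K)})^T$, where $\|M\|=O(1)$ and $M$ is independent of $W_0^{(K)}$. The tail bound and a union bound give $\|c_0^{(h)}\|_\infty=O(\sqrt{(\log d)/d})$. Consequently
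$$\|\delta^{(h)}-\delta_0^{(h)}\|\le O(d^{1/3})\,\|c_0^{(h)}\|_\infty+d^{-1/2}\Big(R\|\delta^{(h+1)}\|+\|W_0^{(h+1)}\|\,\|\delta^{(h+1)}-\delta_0^{(h+1)}\|\Big).$$
By downward induction, this is $O(d^{-1/6}\sqrt{\log d})$. Together with the forward estimates, it gives the same bound for the change in each gradient $\delta^{(h)}(a^{(h-1)})^T$. $\square$
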